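# Nearly Bayes-Optimal Play in Polynomial Time for Nonstationary Bandits with Hidden Change Points

Claude

*Autonomous unpublished manuscript*

## Abstract

In a nonstationary bandit, the worth of an observation depends on how long it stays valid. Predictive sampling and Future Information-Directed Sampling (FIDS) were designed with this in mind. Their guarantees leave open how far they are from the Bayes-optimal policy, and whether any efficient policy comes close to it. We answer both questions for the standard change-point model, in which each Bernoulli arm is redrawn from its own prior at unobserved random times. For every fixed $\varepsilon>0$, we give a polynomial-time policy whose Bayesian regret over $n$ rounds exceeds the minimum possible by at most $\varepsilon n$. The number of arms, the priors and the change rates are arbitrary. In the same model, Thompson Sampling, predictive sampling and FIDS can each lose almost the entire optimal reward.

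## 1 Introduction

This paper concerns multi-armed bandits whose reward distributions evolve according to a known prior. A basic instance is the change-point model of Mellor and Shapiro [1], studied by Liu, Kuang and Van Roy [2] as the modulated Bernoulli bandit. Each arm keeps its mean for a geometric time and then draws a new one. The learner sees noisy rewards and is never told that a change has occurred. A Bayes-optimal policy exists, but its dynamic program ranges over the joint posterior of all arms.

Research has therefore concentrated on simple exploration rules. Min and Russo [3] bound the regret of Thompson Sampling (TS) through the entropy of the optimal-arm sequence. Predictive sampling [2] discounts information that will soon expire. FIDS, due to Song, Russo and Pacchiano [4], pays a bonus for information about future optimal arms. All three are analyzed against a benchmark that knows more than the learner. When the best arm cannot be tracked, every policy has linear regret, and such bounds need not separate good exploration from bad.

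We compare with the Bayes-optimal policy itself. The closest guarantee we know is the $(2+\varepsilon)$-approximation of Guha, Munagala and Shi [5], for arms with two states that a pull reveals exactly. Our contributions are as follows.

1. Theorem 3.1 gives an additive polynomial-time approximation scheme for the change-point model. It allows noisy observations, priors with any number of atoms, and change rates spread over all time scales.

2. The proof shows that planning needs only $O_\varepsilon(\log nK)$ bits about the joint posterior. These describe a few recent pulls, a few good arms, and approximate counts of partly tested arms.

3. Proposition 3.2 gives one change-point environment in which the optimum earns at least $(1-\varepsilon)n$, while TS, predictive sampling and FIDS each earn at most $\varepsilon n+1$.

## 2 Preliminaries and Problem Formulation

There are $n$ rounds and $K$ independent arms. Arm $a$ has a rate $q_a\in[0,1]$ and a finitely supported prior $F_a$ on $[0,1]$, both given by rational numbers. Its first mean $\mu_{1,a}$ is drawn from $F_a$. After each round, with probability $q_a$, the mean is replaced by an independent draw from $F_a$.

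In round $t$ the learner pulls $A_t$ and observes only a Bernoulli reward with mean $\mu_{t,A_t}$. The Bayesian regret is
$$\mathrm{Regret}(\pi,n)=\mathbb E\sum_{t=1}^n\Big(\max_a\mu_{t,a}-\mu_{t,A_t}\Big).$$
Let $\pi^\star$ minimize it, and let $\mathrm{OPT}$ be the expected total reward of $\pi^\star$.

**Notation.** We assume that $1/\varepsilon\ge4$ is an integer, and write $p_a(v)=F_a((v,1])$. The *scale* $\tau_a$ is the least power of two that is at least $\min\{n,1/q_a\}$. Thus
$$q_a\tau_a<2,\qquad \tau_a<2n,\qquad q_a\ge1/\tau_a\ \text{ unless } n\le\tau_a. \tag{1}$$
There are at most $J=\lceil\log_2n\rceil+1$ scales.

The redraws of an arm cut the horizon into *segments*. Given the past, the remaining length $G$ of the current segment satisfies $\mathbb EG\le\tau_a$ and $\mathbb EG^2\le2\tau_a^2$. A pull *opens* a segment if it is the first pull in that segment, not counting pulls whose outcomes the policy discards. Given the past and the fact that a pull opens a segment, the mean has law $F_a$.

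### 2.1 Preliminaries about Sequential Tests

Let $T_a=\lceil\tau_a^{1/4}\rceil$. We use two tests, whose pulls need not be consecutive.

- An *$(s,\beta)$-screening* pulls the arm at most $T_a$ times. It fails as soon as $Y_k=\sum_{i\le k}(R_i-s-\varepsilon/2)<-\beta$, and passes otherwise.
- A *measurement* returns the average of $T_a$ pulls.

In the analysis each test has its own independent uniform variables $U_i$, and its $i$th reward is $R_i=\mathbf 1\{U_i\le\text{current mean}\}$. Raising the means can then only prolong a screening and help it pass.

**Lemma 2.1.**

(a) With a constant mean of at least $s+\varepsilon$, a screening fails with probability at most $e^{-4\varepsilon\beta}$.

(b) Let $X$ be the failure time of the untruncated screening with constant mean $s$. Then $\mathbb P(X>k)\le e^{2\varepsilon\beta-k\varepsilon^2/2}$. A screening that meets only means at most $s$ lasts at most $X$ pulls, and passes only if $X>T_a$.

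(c) Except with probability $2e^{-2T_a\eta^2}$, the empirical distribution function of a measurement's uniform variables is everywhere within $\eta$ of the true one. We then call the measurement *accurate*.

*Proof.* Hoeffding's lemma makes $e^{-4\varepsilon Y_k}$ a supermartingale in (a), so the maximal inequality applies. In (b) it gives $\mathbb Ee^{2\varepsilon Y_k}\le e^{-k\varepsilon^2/2}$, and Markov's inequality applies. Part (c) is the Dvoretzky–Kiefer–Wolfowitz inequality [6]. ∎

## 3 Coarse Planning Algorithm

Arms that change quickly need only a short memory. Arms that change slowly and are often good can be monitored almost for free. The difficulty lies with slow arms that are good so rarely that finding a good segment costs about as much as it yields. We plan for these arms through approximate counts.

### 3.1 Sorting the Arms

Given a power of two $B$, choose powers of two
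$$B\ll1/\delta\ll1/\rho\ll L\ll1/\eta\ll1/\kappa\ll B'.$$
Each is sufficiently large in terms of $\varepsilon$ and its predecessors, and none depends on the instance. Put
$$\ell=B/\delta^2,\qquad S=\rho^{-2},\qquad N=L^3,\qquad M=\kappa^{-3}.$$
Iterating $B\mapsto B'$ from $B_1=1$ gives a sequence $B_1<B_2<\cdots$. The algorithm will try $B=B_j$ for every $j\le3/\varepsilon^3$. Constants in $O(\cdot)$ are absolute. Those in $O_L(\cdot)$ may depend on the parameters up to $L$, and similarly for other subscripts.

Let
$$m(v,B)=\sum_ap_a(v)\,\mathbf 1\{p_a(v)\tau_a>B\},$$
and let $b(B)$ be the least nonnegative multiple $v$ of $\varepsilon$ with $m(v,B)\le1/\varepsilon$. Set $b=b(B')$ and $p_a=p_a(b)$. A mean is *high* if it exceeds $b$.

**Floor arms.** These will provide reward close to $b$ at almost all times. There are none if $b=0$. Otherwise consider the arms with $p_a(b-\varepsilon)\tau_a>B'$. Put $s_a=b-2\varepsilon$ if $p_a(b-2\varepsilon)\le\tau_a^{-1/2}$, and $s_a=b-3\varepsilon$ if not. Let $\psi_a$ be the probability that a constant mean drawn from $F_a$ passes an $(s_a,1/\eta)$-screening. By Lemma 2.1,
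$$\psi_a\ge p_a(s_a+\varepsilon)/2\ge p_a(b-\varepsilon)/2.$$
By minimality of $b$, these numbers sum to more than $1/(2\varepsilon)$. The *floor arms* are a subset whose sum lies in $(1/(2\varepsilon),\,1/(2\varepsilon)+1]$.

**Four kinds of arm.** An arm is

- *fast* if $\tau_a\le B$;
- *tracked* if it is a floor arm or $p_a\tau_a>B'$;
- *rare* if it is not tracked, $\tau_a>B'$ and $p_a\tau_a\le B$;
- *ignored* otherwise.

The definitions give
$$\sum_{a\text{ tracked}}p_a\le\frac3\varepsilon,\qquad\sum_{a\text{ tracked}}\frac1{\tau_a}\le\frac3{\varepsilon B'}. \tag{2}$$
A pull of a rare arm opens a high segment with probability at most $B/\tau_a$. Hence, under every policy,
$$\mathbb E\sum_{\text{opened high segments of rare arms}}\tau_a\ \le\ Bn. \tag{3}$$

**Classes.** Give arm $a$ the thresholds $b+i\varepsilon+\zeta_a$ for $i\ge1$. By averaging, we can choose $\zeta_a\in[0,\varepsilon)$ so that $F_a$ puts mass at most $2\eta p_a/\varepsilon$ within distance $\eta$ of them. The *class* of a number is the number of thresholds not exceeding it. A mean of class $i$ is below $b+(i+2)\varepsilon$, and is at least $b+i\varepsilon$ if $i\ge1$.

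**Calendar.** For the rare arms of scale $\tau$, cut time into cycles of $L^2\tau$ rounds. The last $L\tau$ rounds of a cycle are a *rest*. The others form a *working period*, which is divided into *phases* of $\eta\tau$ rounds.

The fast arms share cycles of $\ell$ rounds, each a working period followed by a rest of $\delta\ell$ rounds. All cycles are aligned to a common offset. Their lengths are powers of two, so there are $O_L(n)$ distinct offsets. Tracked arms never rest, and their phases of $\eta\tau_a$ rounds start at round 1.

### 3.2 The Count Model

We call the exploratory pulls of fast and rare arms *probes*. The *transcript* $\sigma$ of a rare arm lists the phase and outcome of each of its probes in the current working period.

For transcripts of length at most $N+S$, imagine that each probe takes place in the first round of its phase, with conditionally independent rewards and initial law $F_a$. Define:

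- $P_a(\sigma)$, the probability of the listed outcomes;
- $H_a(\sigma)$, the probability of these outcomes together with a high mean at the last probe;
- $H_{a,i}(\sigma)$, the probability of these outcomes together with a last mean that has class $i\ge1$ and, held constant, passes a $(b,1/\delta)$-screening.

For the empty transcript, $P_a=1$ and $H_a=H_{a,i}=0$.

Two rare arms have the same *type* if they have the same scale $\tau$ and all their numbers $q_a\tau$, $P_a(\sigma)$, $\tau H_a(\sigma)$, $\tau H_{a,i}(\sigma)$ agree when rounded down to multiples of $\eta$. These numbers are at most $2B$, so each scale has $O_\eta(1)$ types. Fix a representative of each type, write $q,P,H,H_i$ for its numbers, and put $g=\tau H/P$.

A high mean was either high at the previous probe or has been drawn since. So the two extensions $\sigma0,\sigma1$ of $\sigma$ in any given phase satisfy
$$\tau\,\frac{H(\sigma0)+H(\sigma1)}{P(\sigma)}\le g(\sigma)+B. \tag{4}$$

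**Retiring an arm.** A transcript is *warm* if some prefix has length $N$, or $P<4^{-N}$, or $g>N$. Suppose a probe with outcome $r$ leaves a warm transcript $\sigma r$. The arm is then *examined* with probability 1 if $P(\sigma r)<\rho P(\sigma)$, and with probability $\rho$ otherwise. This randomization keeps examinations from arriving in bursts.

An arm retires for the remainder of the working period when it is examined, or after $S$ such probes without an examination. An examination draws the uniform variables of a $(b,1/\delta)$-screening. It is a *find* of class $i$ if the current mean has class $i\ge1$ and, held constant, would pass.

A *cell* $c$ is a type together with a transcript that an unretired arm can have. A probe that leaves an arm warm and unretired multiplies $P$ by at least $\rho$. By (4), it takes $g$ to at most $(g+B)/\rho$. Every cell therefore satisfies
$$|\sigma|<N+S,\qquad P\ge4^{-N}\rho^S,\qquad g+B+1\le\Gamma:=1+(N+SB)\rho^{-S}. \tag{5}$$
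Each scale has at most $Q=O_\eta(1)$ cells.

**The model.** The *count model* is a Markov decision process with state $x=(f,u,z)$:

- $f$ lists the rounds, arms and outcomes of the fast probes in the current working period;
- $u_c$ is the number of arms in cell $c$;
- the *portfolio* $z$ is a multiset with an entry (arm, class) for each tracked arm of positive class, and an entry (type, class) for each surviving find.

It has three kinds of action.

1. *Exploit.* The reward is $b+i\varepsilon$, where $i$ is the largest class in $z$, or $i=0$ if $z$ is empty.
2. *Probe a fast arm*, during a working period. The reward follows the arm's predictive law given $f$, and is appended to $f$.
3. *Probe a cell $c$ with $u_c>0$*, during a working period. The reward is $r$ with probability $P(\sigma r)/P(\sigma)$, and one arm moves or retires as above. An examination adds a find of class $i$ with probability $H_i(\sigma r)/P(\sigma r)$.

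Write $h_t(c)$ for the total probability of a find in the third case. By (4) and (5), $\tau h_t(c)+1\le\Gamma$.

After the action, each find disappears independently with its type's probability $q$, and the tracked arms are redrawn as in the bandit. When a working period ends, its probes and finds are erased and its arms return to the empty transcript. The initial state $x_1$ has no probes and records the initial classes of the tracked arms.

In the *slowed* count model, every action other than a fast probe is cancelled with probability $\delta$. A cancelled action earns nothing and probes nothing. This leaves time for tests.

### 3.3 The Coarse Model

Let $w_\tau=\lceil\kappa^2\tau/J\rceil$. The *coarse model*, with states $y$, differs from the count model in three ways.

- A probe of a cell has the same reward law and the same probabilities of finds. The counts change independently of these. With probability $1/w_\tau$, a *bundle* of $w_\tau$ arms makes one common move, drawn from the law for one arm. Otherwise nothing moves. The count of an empty transcript may become negative.
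- A state is *full* if $|z|\ge M$, or if $MJ$ bundles in total have left empty transcripts during the current working periods. In a full state, moves of bundles and new portfolio entries are suppressed.
- If two or more tracked arms would create new entries in one round, these entries are suppressed.

Its initial states are the possible $x_1$ with $|z|\le M$, including the one with an empty portfolio. Let $\mathcal Y_t$ be the set of states reachable in round $t$.

Define
$$\omega_c=2\Gamma(N+S-|\sigma|),\qquad \omega=2\Gamma(N+S),\qquad C=2(\ell+2\omega+\Gamma)+6/\varepsilon.$$
For fixed earlier parameters, $C$ is polynomial in $L$. Let $\chi=C$ in a full state. In other states let $\chi=\delta\tau h_t(c)$ when cell $c$ is probed, and $\chi=0$ for the remaining actions. Let $U_t^\pm$ be the optimal values of the coarse model with $\pm\chi$ added to its rewards.

We compare the models through a one-sided distance. Put $\Lambda_\tau=w_\tau/\kappa$ and
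$$\phi_\tau(v)=\begin{cases}0,&v\le-\Lambda_\tau,\\ (v+\Lambda_\tau)^2/(2\Lambda_\tau),&-\Lambda_\tau\le v\le0,\\ v+\Lambda_\tau/2,&v\ge0.\end{cases}$$
Let $\ell_t$ count the rounds left in the fast cycle, including round $t$. Define
$$D_t(x,x')=\ell_t\mathbf 1\{f\ne f'\}+\sum_c\omega_c\,\phi_{\tau(c)}(u_c-u'_c)+\sum_{j\in z\setminus z'}\min\{\tau(j),\,n+1-t\}.$$
Write $\bar y$ for $y$ with all counts multiplied by $1-\delta$, and set
$$V_t^+(x)=\min_{y\in\mathcal Y_t}\big[U_t^+(y)+D_t(x,y)\big],\qquad V_t^-(x)=\max_{y\in\mathcal Y_t}\big[U_t^-(y)-D_t(\bar y,x)\big]. \tag{6}$$
Take a maximizing $y$ in (6) and an action that is optimal for $U_t^-$ at $y$. Let $\alpha_t(x)$ be this action if it is available at $x$, and *exploit* otherwise.

### 3.4 The Policy and Its Guarantee

The learner knows $f$ and $u$. It estimates $z$ with the following tests.

- At the start of each phase, a tracked arm receives a $(b,1/\eta)$-screening, followed by a measurement if it passes. A floor arm also receives its $(s_a,1/\eta)$-screening.
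- An examined arm receives its $(b,1/\delta)$-screening. If it passes, it is measured at once and at the start of every later phase of the working period.

An arm's estimated class is the class of its measurement in the current phase, or 0 if there is none.

All tests are *urgent*, except that the screening of an examined arm first *waits*. To define this, draw independent $\xi_t\sim\mathrm{Bernoulli}(\delta)$, and call round $t$ *spare* if $\xi_t=1$ and the fast arms are resting. Cut time into blocks of $1/\eta$ rounds. Screenings requested in one block are served by the spare rounds of the next block, and become urgent when that block ends.

An unfinished screening of an examined arm is dropped at the end of its working period. Any other unfinished test is dropped at the end of its phase.

> **Algorithm 1 (Coarse Planning), round $t$.**
>
> 1. If the round is spare, give it to a screening that is waiting from the previous block, if there is one.
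> 2. Otherwise, if an urgent test is unfinished, give the round to such a test.
> 3. Otherwise compute $\alpha_t(\hat x_t)$ at the estimated state. Cancel it if $\xi_t=1$ and it is not a fast probe. If it is not cancelled:
>    - To probe, pull the named fast arm or an arm in the named cell.
>    - To exploit, pull an arm of largest positive estimated class. If there is none, pull a floor arm that passed its $(s_a,1/\eta)$-screening in this phase. Discard the outcome.
>
> Whenever no arm is specified, pull any arm and discard the outcome.

**Theorem 3.1.** For every $\varepsilon>0$ there are a constant $c(\varepsilon)$ and a randomized policy $\pi$ such that, on every change-point bandit,
$$\mathrm{Regret}(\pi,n)\le\mathrm{Regret}(\pi^\star,n)+\varepsilon n.$$
The total running time is at most $(n+\mathrm{size})^{c(\varepsilon)}$, where $\mathrm{size}$ is the bit length of $(q_a,F_a)_{a\le K}$.

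*Proof.* The supporting lemmas are proved in Appendix B. For some $j\le3/\varepsilon^3$ and some offset,
$$\mathrm{OPT}\overset{(a)}\le\mathbb EV_1^+(x_1)+O(\varepsilon n)\overset{(b)}\le\mathbb EV_1^-(x_1)+O(\varepsilon n)\overset{(c)}\le\mathbb E[\text{reward of Algorithm 1}]+O(\varepsilon n).$$
Here (a) is Lemma B.4, (b) is Lemma B.2, and (c) is Lemma B.6.

By Lemma B.1, each of the polynomially many candidates runs in polynomial time. If there are $k$ candidates, simulate each $O(\varepsilon^{-2}\log(k/\varepsilon))$ times on the prior and keep the best. By Hoeffding's inequality this loses $O(\varepsilon n)$ in expectation. Rescaling $\varepsilon$ completes the proof. ∎

### 3.5 Illustrative Example: How Far from Optimal Are Existing Rules?

The following environment adapts the many-coin example used against TS in [2].

**Example 3.1.** Let $q=\varepsilon/2$ and $p=q^2$. Arm $K$ has constant mean $1-2q$. Every other arm has rate $q$, and each of its draws is 1 with probability $p$ and 0 otherwise. Ties for the optimal arm go to the lowest index.

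**Proposition 3.2.** If $K$ is large enough in terms of $\varepsilon$, then for every $n$ we have $\mathrm{OPT}\ge(1-\varepsilon)n$, while TS, predictive sampling and FIDS each earn at most $\varepsilon n+1$.

A perfect arm is almost always present, and information about it lasts about $1/q$ rounds. All three rules therefore search for it, although a search takes about $1/q^2$ rounds. The proof is in Appendix C.

## 4 Conclusion

In the change-point model, Bayes-optimal reward can be approached to any fixed accuracy per round in polynomial time, despite noise, hidden changes and unequal time scales. The result is a statement about complexity and does not give a practical algorithm, because $c(\varepsilon)$ is enormous. The error is additive, so it does not determine the optimal regret when that regret is $o(n)$. The proof also needs independent arms and independent redraws. It does not cover the cross-arm predictive structures of [4].

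## Appendix A More Related Work

**Restless bandits.** The guarantee of [5] is multiplicative and concerns long-run reward. With unit rewards, its arms are the noiseless case of ours, in which $F_a$ is supported on $\{0,1\}$. That paper also shows that both Whittle's relaxation and index policies have constant-factor gaps. Ortner et al. [7] learn against the optimal policy when pulls reveal the state, using a decision process that is exponential in $K$. For noisy two-state arms, index heuristics are developed in [8]. See [9] for a survey.

**Competing with the Bayes-optimal policy.** For stationary independent arms, Guha and Munagala [10] give constant-factor approximations of reward. Sellke and Valiant [11] prove that TS makes at most twice the optimal number of mistakes. Approximation schemes are known for recharging bandits [12] and for a class of stochastic probing problems [13], neither of which has hidden changes. We know of no earlier scheme for the model studied here.

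**Techniques.** The rests and the discarded band of scales use the shifting technique [14]. Bundles are a form of randomized counting [15]. The function $D_t$ acts as a bisimulation metric [16], and (6) is modelled on the inf- and sup-convolutions of viscosity theory [17]. Charging a bounded loss to each wrong action follows an argument from imitation learning [18].

## Appendix B Supporting Lemmas in the Proof of Theorem 3.1

### B.1 Comparing the Two Models

**Lemma B.1.** For fixed parameters, Algorithm 1 runs in polynomial time.

*Proof.* The probabilities that define floor arms and types are computed by forward recursions. A coarse state has at most $(2K+1)^\ell$ possible lists $f$. Its portfolio has at most $M+1$ entries, so there are at most $(K/\varepsilon+1)^{M+1}$ portfolios.

Its counts are determined by the number of bundles taken from each empty transcript and the number in each other cell. These are at most $QJ$ nonnegative integers with sum at most $2MJ$. There are at most $2^{(Q+2M)J}$ such vectors, which is polynomial in $n$.

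A transition retains a subset of the portfolio and adds at most two entries, with probabilities given by product formulas. Backward induction therefore computes $U^-$ in polynomial time, on rationals of polynomial length. The maximum in (6) is found by enumeration. ∎

**Lemma B.2.** There are numbers $e_t$ with $\sum_te_t=O(\varepsilon n)$ such that the following hold. Here $r$ is the expected reward and $x'$ is the next state.

(a) In the count model, every action available at $x$ satisfies $r+\mathbb EV^+_{t+1}(x')\le V_t^+(x)+e_t$.

(b) In the slowed count model, $\alpha_t(x)$ satisfies $r+\mathbb EV^-_{t+1}(x')\ge V_t^-(x)-e_t$.

(c) $\mathbb E[V_1^+(x_1)-V_1^-(x_1)]\le O(\varepsilon n)$.

*Proof.* Call the first argument of $D_t$ the leader and the second the follower. The pair is $(x,y)$ in (a) and $(\bar y,x)$ in (b). The follower copies the leader's action when it can, and exploits otherwise. We construct a coupling with
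$$r_{\rm leader}-r_{\rm follower}+\mathbb ED_{t+1}\le D_t+\chi+e_t, \tag{7}$$
where $\chi$ refers to the coarse side. At first we disregard suppressions and the ends of working periods. Cancellation reduces the follower's expected reward by at most $\delta$, which we put into $e_t$.

*Portfolios.* Use the same redraws for tracked arms, and let matched finds disappear together. By (1), the weight of each unmatched entry of the leader falls by at least 1 in expectation. The leader can earn more from exploiting only if such an entry exists, so this decrease pays for the difference.

*Fast probes.* If the lists agree, use the same outcome. Otherwise the first term of $D_t$ falls by at least 1, which pays for the difference in reward.

*Probes of a cell $c$.* Let $\Delta$ be the change in the leader's counts minus the change in the follower's. Under any coupling, $\mathbb E\|\Delta\|_2^2\le2(2w_\tau+2)\le8w_\tau$. Also
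$$\phi_\tau(v+d)\le\phi_\tau(v)+\phi_\tau'(v)d+d^2/(2\Lambda_\tau).$$
So the second-order terms contribute at most $4\omega\kappa$. There are two cases.

- Both sides probe. Then $\mathbb E\Delta=0$, since in (b) the factor $1-\delta$ in $\bar y$ matches the cancellation. Couple the finds so that they agree, except for a find lost to cancellation. Its expected weight is at most $\delta\tau h_t(c)$.
- Only the leader probes. Its count at $c$ is positive and the follower's is not, so $\phi_\tau'=1$ at $c$. Everywhere $0\le\phi_\tau'\le1$, and $\omega_c$ exceeds the weight of each successor by $2\Gamma$. The first-order terms thus sum to at most $-2\Gamma(1-\delta)\le-\Gamma$. This pays for the leader's reward and find, which total at most $1+\tau h_t(c)$.

*Suppressions.* By (1) and (2), new tracked entries have expected total weight at most $6/\varepsilon$ per round. Suppression in a full state therefore changes $\mathbb ED_{t+1}$ by at most $2\omega+\Gamma+6/\varepsilon$. Together with $\delta\tau h_t(c)$, this is at most $C$. Suppressing simultaneous entries costs at most $36/(\varepsilon^2B')$.

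*Ends of working periods.* At such a time, the count differences at that scale become nonpositive. Their terms then total at most $Q\omega\Lambda_\tau$, and no other term increases. Scale $\tau$ has $O(n/\tau)$ such times, and
$$\sum_\tau\Lambda_\tau/\tau\le\kappa+1/(\kappa B'). \tag{8}$$
This proves (7) with $\sum_te_t=O(\varepsilon n)$.

For (a), take the minimizing $y$ in (6). Bound $V^+_{t+1}(x')$ by $U^+_{t+1}(y')+D_{t+1}(x',y')$, then apply (7) and the Bellman inequality for $U^+$. For (b), take the maximizing $y$. Bound $V^-_{t+1}(x')$ below by $U^-_{t+1}(y')-D_{t+1}(\bar y',x')$, then apply (7) and the Bellman equation for $U^-$.

For (c), we first bound $\mathbb E\sum_t\chi$ under any coarse policy. Start it at $y_1=x_1$, with the portfolio emptied if $|z_1|>M$.

The quantity $\sum_cg(c)u_c$ starts at zero and stays nonnegative. By (4), a probe in a state that is not full increases it in expectation by at most $B-\tau h_t(c)$. Nothing else increases it. These probes therefore contribute at most $\delta Bn$ to $\mathbb E\sum_t\chi$.

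A round starts a bundle with probability at most $1/w_\tau$, and the bundle counts for at most $L^2\tau$ rounds. So the expected number of counted bundles, averaged over time, is at most $L^2J/\kappa^2$. Likewise the average size of the portfolio is at most $\Gamma+9/\varepsilon$. By Markov's inequality, full states contribute at most
$$Cn\,(L^2/\kappa^2+\Gamma+9/\varepsilon)/M\le\varepsilon n.$$
Thus $\mathbb E[U_1^+(y_1)-U_1^-(y_1)]=O(\varepsilon n)$. Finally,
$$D_1(x_1,y_1)+D_1(\bar y_1,x_1)\le 2Q\omega\sum_\tau\Lambda_\tau+n|z_1|^2/M.$$
The right side has expectation $O(\varepsilon n)$ by (1), (2), (8) and independence of the arms. Using $y_1$ in (6) proves (c). ∎

### B.2 Comparing the Count Model with the Bandit

We use the same bookkeeping for $\pi^\star$ and for Algorithm 1. Certain pulls in working periods are designated as probes. After an arm's first probe in a working period, all its undiscarded pulls are probes until it retires or the period ends. The arm is *clean* in that period if the first probe opens a segment, and *dirty* otherwise.

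The probes determine $f$ and $u$. The portfolio consists of the tracked arms of positive class, and the finds of clean arms whose segment and working period have not ended. This defines a state $x_t$. For transitions, a round without a probe counts as exploiting.

We condition on the learner's past together with:

- the tracked means so far;
- the designation of probes, and whether probed arms are clean;
- the mean and the uniform variables at each examination;
- the disappearance of each find, when it occurs.

Each item is an observation of a single arm, so the arms remain conditionally independent. The law of a clean unretired arm is the posterior obtained from $F_a$ and its probes in the current period.

**Lemma B.3.** Let $V$ be $V^+$ or $V^-$.

(a) In the count model, the values $r+\mathbb EV_{t+1}(x')$ of any two actions, cancelled or not, differ by at most $C$.

(b) In the bandit, consider the conditional expectations of $V_{t+1}(x_{t+1})$ and of the reward of a probe. Their differences from the values in the count model have expected absolute sum $O_L(\eta n)$, apart from an extra $C$ for each dirty rare probe and $\ell+1$ for each dirty fast probe.

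*Proof.* By (6), $V$ changes by at most $\ell$ when $f$ changes, by at most $\omega$ per unit of a count, and by at most $\tau$ per entry of scale $\tau$. A probe changes $f$ or at most two counts, and in the count model it adds expected weight at most $\Gamma$. Dirty arms add no finds. This gives (a) and the bounds for dirty probes.

Clean fast probes have exactly the modelled law. For a clean rare arm, let $\tilde P,\tilde H,\tilde H_i$ be its own probabilities, computed with the true probe times. Rounding the times changes each gap by less than $\eta\tau$. It therefore changes the probability of a redraw in that gap by at most $2\eta$. Given the pattern of redraws, the last mean is high with probability $p_a\le B/\tau$. Including the error from rounding to a type, we obtain
$$|\tilde P-P|,\quad\tau|\tilde H-H|,\quad\tau|\tilde H_i-H_i|\ \le\ 3(N+S)B\eta. \tag{9}$$

By (5), the denominators of the conditional probabilities are bounded below. So each possible result of the probe has probability error $O_L(\eta)$, and each result that includes a find has error $O_L(\eta/\tau)$. These results change $V$ by at most $2\omega$ and $2\omega+\tau$ respectively. The error per probe is thus $O_L(\eta)$.

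Lastly, a find's true rate is within $\eta/\tau$ of its type's rate. This costs at most $\eta$ per find per round, and at most $\eta Bn$ in total by (3). ∎

### B.3 An Upper Bound on the Optimum

**Lemma B.4.** For some $j\le3/\varepsilon^3$ and some offset, $\mathrm{OPT}\le\mathbb EV_1^+(x_1)+O(\varepsilon n)$.

*Proof.* We choose $j$ so that, with $B=B_j$:

1. $b(B)=b(B')$;
2. $m(b,B)-m(b,B')\le\varepsilon$;
3. $\pi^\star$ makes at most $\varepsilon n$ expected pulls of arms with $B<\tau_a\le B'$.

Since $b(\cdot)$ is nonincreasing, the first condition fails at most $1/\varepsilon$ times. Among indices satisfying it, the second fails at most $1/\varepsilon^2$ times for each of the $1/\varepsilon+1$ values of $b$. The third fails at most $1/\varepsilon$ times. So a suitable $j$ exists.

Run $\pi^\star$. For each fast or rare arm and each working period, designate as probes the first pull that opens a segment, and all later pulls until retirement or the end of the period. Every probed arm is then clean. Regard all other pulls as the action *exploit*. Since $V_{n+1}^+\ge0$, Lemmas B.2(a) and B.3 bound the expected total of the model's rewards by $\mathbb EV_1^+(x_1)+O(\varepsilon n)$.

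For probes, Lemma B.3 also compares real and model rewards. For any other pull, the real mean exceeds the model reward by at most $2\varepsilon$ if the arm is tracked, or its mean is not high, or it is rare with class 0, or its segment is in the portfolio. We show that the remaining pulls number $O(\varepsilon n)$ in expectation.

*Ignored arms.* Those with $\tau_a\le B'$ are covered by condition 3. By condition 2, the probability that any other ignored arm is high in a given round is at most $\varepsilon$.

*Segments that meet a rest.* Take the offset uniformly at random, which does not affect the run of $\pi^\star$. Suppose a segment of a rare arm has $G$ rounds left when opened. These rounds meet a rest with probability at most $1/L+G/(L^2\tau)$, and
$$\mathbb E\big[G\,(1/L+G/(L^2\tau))\big]\le3\tau/L.$$
By (3), such high segments account for at most $3Bn/L$ pulls. The same calculation for all opened segments of fast arms gives $3B\delta n$. Fix an offset for which the sum is at most its average. This covers every fast pull that is not a probe.

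*Retired rare arms.* Any pull still uncounted lies in a segment of positive class opened during the current working period. Its arm has therefore retired, and so has become warm. We first count the arms that become warm, over all periods, by the reason they first do so.

- At most $n/N$ transcripts reach length $N$.
- Along one arm's probes, $2^{-|\sigma|}/\tilde P(\sigma)$ is a nonnegative supermartingale. By (9), $P<4^{-N}$ implies $\tilde P\le2\cdot4^{-N}$. By the maximal inequality, this occurs within $N$ probes with probability at most $2^{1-N}\le1/N$.
- Otherwise $g>N$ and $P\ge4^{-N}$. By (9), the mean is then high with posterior probability at least $N/(2\tau)$. By (3), this happens at most $2Bn/N$ times in expectation.

The expected total is at most $4Bn/N$.

After an arm becomes warm, later redraws produce at most $L^2\tau p_a\le L^2B$ expected high rounds in that working period. These total at most $4B^2n/L$.

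The segment that is current when the arm becomes warm is missed only if all $S$ examination coins fail or its screening would fail. These random variables are independent of the means. By Lemma 2.1(a) and (3), such segments account for at most $(e^{-1/\rho}+e^{-4\varepsilon/\delta})Bn$ pulls.

Each of these bounds is at most $\varepsilon n$ by the choice of parameters. ∎

### B.4 The Reward of Algorithm 1

Call an expectation *negligible* if it is at most $n(\mathrm{poly}(L)e^{-L}+\vartheta)$. Here the polynomial depends only on $\varepsilon,B,\delta,\rho$, and $\vartheta$ can be made arbitrarily small, for fixed $L$, by choosing $\eta$ and then $B'$. A negligible quantity stays negligible when multiplied by $C$ or by a power of $L$. Our choice of parameters makes it at most $\varepsilon n$.

A round is *interrupted* if an urgent test is unfinished at its start. It is *bad* if it is interrupted, or if some arm's estimated class differs from its entry in the true portfolio. An absent entry counts as class 0.

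**Lemma B.5.** The expected numbers of bad rounds and of dirty rare probes are negligible.

*Proof.* We write $\tau$ and $T$ for the scale and test length of the arm in question. As $\tau>B'$, Lemma 2.1 bounds two probabilities by $\tau^{-3}$: that a measurement is inaccurate, and that an $(s,\beta)$-screening passes while meeting only means at most $s$. The *weight* of a set of events concerning rare arms is the sum of their scales.

*Step 1: dirty arms.* A resting arm has no undiscarded pulls. By (1), a segment survives a rest between two working periods with probability at most $e^{-L}$. Hence at most $e^{-L}n$ first probes of rare arms are dirty in expectation, and each leads to at most $N+S$ probes. This is negligible.

Consider pairs of a rare arm and a working period in which an undiscarded pull meets a high mean. By (3), their expected weight is at most $2Bn$. Those in which the segment was opened in an earlier period have expected weight at most $2e^{-L}Bn$.

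*Step 2: urgent pulls of tracked arms.* Within one phase, the mean exceeds a level $s$ at some time with probability at most $2p_a(s)$. By Lemma 2.1(b), the screening and measurement that estimate the class use $O_\eta(1)+4Tp_a$ pulls per phase in expectation.

A floor screening with $s_a=b-2\varepsilon$ uses $O_\eta(1)+2T\tau^{-1/2}=O_\eta(1)$ expected pulls. If $s_a=b-3\varepsilon$, then $\psi_a\ge\tau^{-1/2}/2$, and the screening uses at most $T\le2T\tau^{1/2}\psi_a$ pulls.

An arm has $O(n/(\eta\tau))$ phases. By (2) and the bound on $\sum\psi_a$, the total is $O_\eta(n/(B')^{1/4})$.

*Step 3: urgent pulls of rare arms.* An examination leads to at most $(L^2/\eta+2)T$ test pulls. By Step 1, the pairs in which a test meets a high mean use $O_\eta(n/(B')^{3/4})$ test pulls in expectation. In the other pairs, measurements occur with probability at most $\tau^{-3}$ and are negligible too.

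It remains to count screenings that meet no high mean. Each lasts at most its variable $X$ from Lemma 2.1(b), whose first two moments are $O_\delta(1)$. Those of dirty arms are negligible by Step 1.

A clean probe causes an examination with conditional probability at most $3\rho$. Indeed, at most one outcome has model probability below $\rho$, its true probability is at most $2\rho$ by (9), and the coin adds $\rho$.

Let $Y$ be the sum of the variables $X$ over the clean examinations of a block. Each round contributes conditional mean at most $3\rho\,\mathbb EX\le\delta^2$, and conditional second moment $O_\delta(1)$. The number $Z$ of spare rounds in the next block is binomial with mean $\delta^2/\eta$. Comparing variances gives
$$\mathbb E(Y-Z)_+=O_\delta(\eta^{-1/2}).$$
Over all blocks, the work that becomes urgent for this reason is $O_\delta(\sqrt\eta\,n)$.

Urgent pulls are therefore negligible. An interrupted round contains an urgent pull with conditional probability at least $1-\delta$, so interrupted rounds are negligible as well.

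*Step 4: estimates of tracked arms.* In an uninterrupted round, the tests of the current phase are complete. The estimate for arm $a$ can then be wrong only in four ways.

- There has been a redraw in this phase, and some mean in the phase was high.
- The mean is within $\eta$ of a threshold.
- A constant mean of positive class failed its screening.
- The measurement was inaccurate.

Their total probability is at most
$$p_a\big(4\eta+2\eta/\varepsilon+e^{-4\varepsilon/\eta}\big)+\tau_a^{-3}.$$
By (2), the sum over arms and rounds is negligible.

*Step 5: estimates of rare arms.* A pair of an arm and a working period affects at most $L^2\tau$ rounds. So we may set aside any collection of pairs with negligible expected weight.

First set aside the pairs in which a test meets a high segment other than the one current at a clean examination. There are three possibilities for such a segment.

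- It was opened in an earlier period. Step 1 covers this.
- It was opened by a dirty probe or an urgent pull. The expected weight is at most $B$ times the expected number of such pulls.
- It was opened by a waiting screening. It then began within $2/\eta$ rounds after the examination, which has probability at most $2q_ap_a/\eta\le4B/(\eta\tau^2)$. The expected weight is at most $4Bn/(\eta B')$.

Next set aside the pairs with an inaccurate measurement, whose expected weight is $O_\eta(n/B')$. Also set aside those with a clean examination whose mean is within $\eta$ of a threshold. By the argument for (3), their expected weight is at most $2\eta Bn/\varepsilon$.

Consider a remaining pair and an uninterrupted round. If the pair has no clean examination of a high segment, the estimated and true classes are both 0. Otherwise there are two ranges of time in which they agree.

- At least $2/\eta$ rounds have passed since the examination, and the segment continues. All tests are then complete and have met only this mean. The screening uses the uniform variables that define a find, so the estimate is correct.
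- The segment ended before the current phase began. Any measurement in this phase then meets no high mean, so both classes are 0.

This leaves at most $2/\eta+\eta\tau$ rounds per high segment. By (3), their expected total is at most $(2/(\eta B')+\eta)Bn$, which is negligible. ∎

**Lemma B.6.** For every $j$ and every offset, Algorithm 1 has expected reward at least $\mathbb EV_1^-(x_1)-O(\varepsilon n)$.

*Proof.* In a round that is not bad, the algorithm takes action $\alpha_t(x_t)$ with exactly the cancellation rule of the slowed model. Spare rounds are consistent with this, because no fast probe is available in them. By Lemma B.3, each bad round or dirty rare probe costs at most $C$. Lemma B.5 bounds the total cost by $O(\varepsilon n)$.

A first probe of a fast arm is dirty with probability at most $e^{-1/\delta}$. Dirty fast probes thus cost at most $\ell(\ell+1)e^{-1/\delta}n\le\varepsilon n$.

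Now sum Lemma B.2(b) over the rounds, using Lemma B.3(b) and $V_{n+1}^-\le0$. This proves the claim if exploitation in rounds that are not bad is credited with its model reward. When the portfolio is nonempty, the real mean is at least that reward. When it is empty, the model reward is $b$, and only the case $b>0$ needs attention.

Fix a round. For a floor arm, consider the event that it has had no redraw in the current phase and that its mean passes the floor screening. These events are independent, with probabilities at least $(1-2\eta)\psi_a$. At least one occurs except with probability $e^{-1/(4\varepsilon)}\le4\varepsilon$. In an uninterrupted round the screenings are complete, so the algorithm then has a floor arm to pull.

Suppose a floor arm passes although its present mean is at most $s_a$. Without a redraw in the phase, this has probability at most $\tau_a^{-3}$. With a redraw, one of the means taken during the phase would pass on its own, by monotonicity. If $k$ is the number of redraws so far in the phase, this has probability at most
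$$\psi_a\,\mathbb E[(k+1)\mathbf 1\{k\ge1\}]\le4\eta\psi_a.$$
These probabilities sum to at most $\varepsilon$ over the floor arms.

So, outside an event of probability $O(\varepsilon)$, the floor arm pulled has mean above $b-3\varepsilon$. The additional loss is $O(\varepsilon n)$. ∎

## Appendix C Other Results

### C.1 Proof of Proposition 3.2

Always pulling arm $K$ earns $(1-\varepsilon)n$. Call the other arms risky. A pull opens a segment of mean 1 with probability at most $p$, and that segment has expected remaining length at most $1/q$. Any policy therefore earns at most $np/q=qn$ from risky arms. It suffices to show that each rule pulls arm $K$ with probability at most $q$ in every round $t<n$.

Given the history, the risky means are independent. Each equals 1 with some probability $\theta\in[qp,\,1-q(1-p)]$.

*TS* pulls arm $K$ with probability at most $(1-qp)^{K-1}$, which is at most $q$ for large $K$.

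*Predictive sampling* draws all future rewards from the posterior, and maximizes the current expected reward given that draw. All but $\lceil2/q\rceil$ risky arms have gone unpulled for $2/q$ rounds, and so have $\theta\ge3p/4$. Each of these draws a next reward of 1 with probability at least $qp$, independently. In that case its conditional current mean is
$$1-\frac{(1-\theta)qp}{\theta(1-q)+qp}\ \ge\ 1-\frac{4q}3\ >\ 1-2q.$$
Arm $K$ is thus chosen with probability at most $(1-qp)^{K-1-\lceil2/q\rceil}$, which is again at most $q$ for large $K$.

*FIDS*, with sub-Gaussian parameter $1/2$, chooses a distribution $\pi_t$ that maximizes
$$\sum_a\pi_t(a)\,\mathbb E_t[\mu_{t,a}]+\sqrt{\frac K2\sum_a\pi_t(a)I_a}.$$
Here $\mathbb E_t$ is the posterior expectation, and $I_a\le\log2$ is the posterior mutual information between the reward of arm $a$ and the future optimal arms. We have $I_K=0$.

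Arm 1 is optimal in round $t+1$ exactly when $\mu_{t+1,1}=1$. So $I_1$ is at least the mutual information between $\mu_{t,1}$ and $\mu_{t+1,1}$. On the compact range of $\theta$, this is at least some $\iota>0$ that depends only on $\varepsilon$.

Moving mass from arm $K$ to arm 1 therefore increases the objective at rate at least $\iota\sqrt{K/(8\log2)}-1$. For large $K$ this is positive, so FIDS gives arm $K$ probability zero. ∎
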